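# A Sharp Bound for Build-Up Interior Steps: $m+\lfloor\sqrt m\rfloor$ Constraints Suffice

Claude

*Autonomous unpublished manuscript*

**Key words:** linear programming, build-up method, Dikin ellipsoid, constraint exchange.

## Abstract

The build-up method of Dantzig and Ye computes an affine scaling step in $m$ dual variables from a subset of the $n$ dual constraints. The subset grows until no omitted constraint blocks the step. We ask how small it can be, and show that the worst-case answer is exactly $m+\lfloor\sqrt m\rfloor$. At every interior point of a program of rank $m$, some subset of at most this size gives an unblocked step. For every $m$ there is a program in which no smaller subset of rank $m$ does. If one subset must serve an $r$-dimensional space of objectives, $m+\lfloor\sqrt{rm}\rfloor$ constraints suffice. The known bound $2m$ is the case $r=m$.

An exchange rule finds a subset of size $m+\lfloor\sqrt m\rfloor$ in $O(m^2\log m)$ exchanges, whatever $n$ and the data. With $m+\lceil\sqrt{2m}\rceil$ constraints, and an objective not parallel to a constraint normal, $t$ major iterations need $O(\sqrt m\,t+m\log(m\Lambda))$ exchanges in all. Here $\Lambda\ge1$ bounds the factor by which any slack has shrunk. An exchange costs one ratio test and $O(m^2)$ further arithmetic operations.

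The original rule, which never deletes a constraint, can take in all $n$ constraints during one major iteration, already for $m=3$.

## 1. Steps of a Minor Cycle

Let $A$ be an $m\times n$ matrix of rank $m$, and let $b\neq0$. We study the pair of linear programs

$$(\mathcal P)\quad \min\{c^\top x: Ax=b,\ x\ge0\},\qquad (\mathcal D)\quad \max\{b^\top y: A^\top y\le c\}.$$

A point $y$ is *interior* if $u=c-A^\top y>0$. At such a point put $a_j=A_{.j}/u_j$. An index set $\beta$ is a *working set* if $A_\beta$ has rank $m$. Its *step* $\bar\Delta_\beta$ maximizes $b^\top\Delta$ over the ellipsoid $\sum_{j\in\beta}(a_j^\top\Delta)^2\le1$. Explicitly,

$$H_\beta=\sum_{j\in\beta}a_ja_j^\top,\qquad g_\beta=b^\top H_\beta^{-1}b,\qquad \bar\Delta_\beta=g_\beta^{-1/2}H_\beta^{-1}b. \tag{1.1}$$

It follows that

$$b^\top\bar\Delta_\beta=g_\beta^{1/2},\qquad \sum_{j\in\beta}(a_j^\top\bar\Delta_\beta)^2=1,\qquad \sum_{j\in\beta}(a_j^\top\bar\Delta_\beta)\,a_j=g_\beta^{-1/2}b. \tag{1.2}$$

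Dikin's method [6] uses all $n$ constraints. Omitting some enlarges the ellipsoid, so every working set gains at least as much in the objective as Dikin's step.

The step multiplies slack $j$ by $1-a_j^\top\bar\Delta_\beta$. By (1.2), $|a_j^\top\bar\Delta_\beta|\le1$ for $j\in\beta$, with equality only if $b$ is a multiple of $A_{.j}$. A constraint $j\notin\beta$ *blocks* if $a_j^\top\bar\Delta_\beta\ge1$, and the one with the largest value blocks first. If none blocks, $\beta$ is *unblocked*.

A major iteration of Dantzig and Ye [4] starts from the $m$ constraints with the smallest slacks. Each minor cycle adds the first blocking constraint. When $\beta$ is unblocked, the step is taken.

## 2. Motivation for an Exchange Rule

The cost of a step depends on the final size of $\beta$. Theorem 8 of [4] shows that, out of $2m+1$ constraints, some $2m$ define an ellipsoid inside the feasible region. It is offered there as heuristic evidence that working sets can be held to size $2m$.

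Later work on subset selection gives such a set for every $n$. If $\beta$ has $h$ elements and no single exchange increases $\det H_\beta$, then

$$a_j^\top H_\beta^{-1}a_j\le \frac{m}{h-m+1}\qquad(j\notin\beta); \tag{2.1}$$

see Osinsky [11] and Bhaskara, Mahabadi and Vakilian [3]. For $h=2m$ the whole ellipsoid satisfies the omitted constraints strictly. Such sets are the volumetric spanners of Hazan, Karnin and Meka [8], and Osinsky and Kozyrev [12] compute sets satisfying (2.1), up to a tolerance, by fast column exchanges. This is the best earlier bound we know for an unblocked set. Other constraint-reduction methods [5, 13, 14] select constraints mainly by their slacks. Vaidya's cutting plane method [15] keeps $O(m)$ constraints by deleting those of small leverage.

The minor cycle, however, tests only one point of the ellipsoid. The rest may protrude from the feasible region. *How many constraints, beyond a basis, are needed to make this one point feasible?* We show that the excess falls from $m$ to $\lfloor\sqrt m\rfloor$, and no further. At that size a step can be recomputed for new slacks in $O(m^2)$ operations, the order of a simplex pivot.

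Several ingredients are borrowed. Exchange methods come from optimal design [7]. Averaging over the leaving index is the argument behind (2.1) in [3, 10, 11], and adding before deleting is as in [12]. Our potential is a compound of the $D$- and $c$-optimality criteria, a kind familiar in statistics [1]. The new point is a choice of its exponent that makes the averaging argument exact for a single objective.

## 3. Proof of the Square-Root Bound

**Assumptions.** The upper bounds in this section need only rank $A=m$, $b\ne0$ and an interior point. We call a program *regular* if it satisfies assumptions (A0)–(A4) of [4]:

- $b,c\ne0$, $n>m$, and any $m$ columns of $A$ are independent.
- $(\mathcal P)$ is feasible and $(\mathcal D)$ has an interior point.
- All primal basic solutions and all feasible dual basic solutions are nondegenerate.

**Definitions.** For an integer $k\ge1$ put

$$N=m+k,\qquad \theta=\frac{k(k+1)}{N},\qquad \Psi(\beta)=\frac{\det H_\beta}{g_\beta^{\,k}}. \tag{3.1}$$

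Note that $\theta>1$ exactly when $k^2>m$. For a working set $\gamma$ with $N$ elements and $i\in\gamma$, put

$$\nu_i=1-a_i^\top H_\gamma^{-1}a_i,\qquad \rho_i=(a_i^\top\bar\Delta_\gamma)^2,\qquad f_i=\frac{\nu_i^{k+1}}{(\nu_i+\rho_i)^k}, \tag{3.2}$$

with $f_i=0$ when $\nu_i=0$. These numbers are nonnegative. Taking a trace and using (1.2),

$$\sum_{i\in\gamma}\nu_i=k,\qquad \sum_{i\in\gamma}\rho_i=1. \tag{3.3}$$

We write $\gamma-i$ and $\beta+s$ for deletion and addition of an index.

**Theorem 1.** If $n\ge N-1$, some working set $\beta$ with $N-1$ elements satisfies

$$(a_j^\top\bar\Delta_\beta)^2\le 1/\theta\qquad\text{for all } j\notin\beta.$$

In particular, for every $n$ there is an unblocked working set with at most $m+\lfloor\sqrt m\rfloor$ elements.

The proof rests on two lemmas.

**Lemma 1.1.** The set $\gamma-i$ is a working set exactly when $\nu_i>0$. In that case

$$\det H_{\gamma-i}=\nu_i\det H_\gamma,\qquad \Psi(\gamma-i)=f_i\Psi(\gamma),\qquad (a_i^\top\bar\Delta_{\gamma-i})^2=\frac{\rho_i}{\nu_i(\nu_i+\rho_i)}. \tag{3.4}$$

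**Proof of Lemma 1.1.** The first identity is the determinant formula for a rank-one change, and it holds for $\nu_i=0$ too. For $\nu_i>0$,

$$H_{\gamma-i}^{-1}=H_\gamma^{-1}+\nu_i^{-1}H_\gamma^{-1}a_ia_i^\top H_\gamma^{-1}.$$

Hence $g_{\gamma-i}=g_\gamma(1+\rho_i/\nu_i)$ and $H_{\gamma-i}^{-1}a_i=H_\gamma^{-1}a_i/\nu_i$. Substitution in (3.1) and (1.1) gives the other two identities. Q.E.D.

**Lemma 1.2.** Let $\beta$ be a working set with $N-1$ elements, let $s\notin\beta$, and put $\gamma=\beta+s$. If $i$ maximizes $f_i$ over $\gamma$, then $\gamma-i$ is a working set and

$$\Psi(\gamma-i)\ \ge\ \theta\,(a_s^\top\bar\Delta_\beta)^2\,\Psi(\beta). \tag{3.5}$$

**Proof of Lemma 1.2.** By (3.3) and Hölder's inequality,

$$k=\sum_{j\in\gamma} f_j^{\frac1{k+1}}(\nu_j+\rho_j)^{\frac k{k+1}}\le\Big(\sum_{j\in\gamma} f_j\Big)^{\frac1{k+1}}(k+1)^{\frac k{k+1}}.$$

Therefore

$$f_i\ge\frac kN\Big(\frac k{k+1}\Big)^k>0, \tag{3.6}$$

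so $\gamma-i$ is a working set. Since $\gamma-s=\beta$ is also one, $\nu_s>0$. Put $\lambda=\nu_s/(\nu_s+\rho_s)\in(0,1]$. By (3.4),

$$f_s\,(a_s^\top\bar\Delta_\beta)^2=\lambda^k(1-\lambda)\le\frac1{k+1}\Big(\frac k{k+1}\Big)^k. \tag{3.7}$$

Finally $\Psi(\gamma-i)/\Psi(\beta)=f_i/f_s$, so (3.6) and (3.7) give (3.5). Q.E.D.

**Proof of Theorem 1.** Let $\beta$ maximize $\Psi$ among working sets with $N-1$ elements. Then (3.5) gives $\theta(a_s^\top\bar\Delta_\beta)^2\le1$ for each $s\notin\beta$. For the last assertion take $k=\lfloor\sqrt m\rfloor+1$, so that $\theta>1$. If $n<N-1$, use all the constraints. Q.E.D.

**Theorem 2.** Let $1\le k\le\sqrt m$. There is a program with $n=m+k$ and $(\mathcal P)$ feasible, and an interior point, at which every working set other than $\{1,\dots,n\}$ is blocked. If $k<\sqrt m$, the program can be taken regular.

With $k=\lfloor\sqrt m\rfloor$, this shows that the size in Theorem 1 is best possible for every $m$.

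To construct the program, note that $n\ge k(k+1)$. Split $\{1,\dots,n\}$ into groups $G_0,\dots,G_k$ of sizes $n_h\ge k$. Let $M$ be the $(k+1)\times n$ incidence matrix of the groups, and put $w_h=(n_h/(n_h+1))^{1/2}$. The space

$$V=\{(\xi,\tau)\in R^n\times R:\ M\xi=\tau w\}$$

has dimension $m$. Consider

$$\text{maximize }\tau\quad\text{subject to}\quad(\xi,\tau)\in V,\quad \xi_j\le1\ \ (j=1,\dots,n). \tag{4.1}$$

In coordinates on $V$ this has the form $(\mathcal D)$, with rank $m$. Its objective is bounded above, so $(\mathcal P)$ is feasible. The interior point is the origin, where $a_j$ is the functional $\xi_j$.

**Lemma 2.1.** If a working set of (4.1) omits $s$, then its step has $\xi_s\ge1$. The inequality is strict if $k<\sqrt m$.

**Proof of Lemma 2.1.** Let $S$ be the complement of $\beta$. Then $\beta$ is a working set exactly when $w$ and the columns of $M_S$ are independent. This means that $S$ meets each group at most once and misses at least one group. Let $I$ index the groups that it misses.

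Fix $\tau$ and minimize $\|\xi_\beta\|$ over $V$. In a group $h\in I$, each coordinate equals $\tau w_h/n_h$. In any other group $h$, the omitted coordinate equals $\tau w_h$ and the rest vanish. The step therefore has $\tau>0$ and

$$\tau^2\sum_{h\in I}\frac1{n_h+1}=1. \tag{4.2}$$

Now $\sum_{h=0}^k1/(n_h+1)\le1$, strictly if $k<\sqrt m$, since some $n_h$ then exceeds $k$. If $s\in G_{h'}$, the sum in (4.2) is thus at most $1-1/(n_{h'}+1)=w_{h'}^2$. Hence $\xi_s=\tau w_{h'}\ge1$, strictly if $k<\sqrt m$. Q.E.D.

A perturbation to general position creates new working sets, which must also be shown to be blocked.

**Lemma 2.2.** Let $k<\sqrt m$. Replace $M$ in (4.1) by $M^\epsilon=M+\epsilon E$. For a suitable $E$ and all small $\epsilon>0$, the program is regular and every proper working set is blocked.

**Proof of Lemma 2.2.** Take $E$ with positive entries and strictly increasing rows. Since $M^\epsilon\ge0$, the objective stays bounded above. Regularity then follows if

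$$\det[M^\epsilon_S,\,w],\qquad \det M^\epsilon_S,\qquad \det[M^\epsilon_S,\,w,\,M^\epsilon\mathbf 1]$$

are nonzero for all $S$ of sizes $k$, $k+1$ and $k-1$ respectively. The first condition makes any $m$ columns of $A$ independent. The second makes $b$ independent of any $m-1$ columns. The third prevents $m+1$ constraints from being tight together. Each determinant is a nonzero polynomial in the entries of $M^\epsilon$. We may choose $E$ so that none vanishes at $\epsilon=1$, and then only finitely many $\epsilon$ are exceptional.

Suppose a fixed proper set $\beta$, with complement $S$, is an unblocked working set along a sequence $\epsilon\to0$. Then $|S|\le k$. If $S$ met each group at most once, $\beta$ would be a working set at $\epsilon=0$, and continuity would contradict Lemma 2.1. So $S$ contains two indices $s<s'$ from one group.

The steps satisfy $\tau>0$, $\xi\le\mathbf 1$ and $M^\epsilon\xi=\tau w$. They are therefore bounded, because $M^\epsilon\ge M\ge0$. Each minimizes $\|\xi_\beta\|$ for its own $\tau$, so there is a multiplier $\mu$ with

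$$(M^\epsilon_\beta)^\top\mu=\xi_\beta,\qquad (M^\epsilon_S)^\top\mu=0. \tag{4.3}$$

As $\|\xi_\beta\|=1$ and $M$ has full row rank, a subsequence of $(\xi,\tau,\mu)$ converges to some $(\xi^0,\tau^0,\mu^0)$ with $\mu^0\ne0$. If $S$ meets $G_h$, then $\mu^0_h=0$. Otherwise $n_h\mu_h^0=\tau^0w_h\ge0$. Thus $\mu^0\ge0$.

Subtracting the equations of (4.3) for $s$ and $s'$ gives $(E_{.s'}-E_{.s})^\top\mu=0$, and the same holds for $\mu^0$. This is impossible, since $E_{.s'}-E_{.s}>0$. Q.E.D.

The two lemmas prove Theorem 2. The next result connects Theorem 1 with the bound $2m$.

**Theorem 3.** Let $\mathcal B\subset R^m$ be a subspace of dimension $r\ge1$. At any interior point, some working set with at most $m+\lfloor\sqrt{rm}\rfloor$ elements is unblocked for every nonzero objective $b\in\mathcal B$. This size is best possible when $m/r$ is the square of an integer.

**Proof of Theorem 3.** Put $k=\lfloor\sqrt{rm}\rfloor+1$ and $\kappa=k/r$. We may assume $n\ge N$. Let the columns of $F$ be a basis of $\mathcal B$, and define

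$$K_\beta=F^\top H_\beta^{-1}F,\qquad \delta_\beta(j)=a_j^\top H_\beta^{-1}FK_\beta^{-1}F^\top H_\beta^{-1}a_j.$$

By Cauchy–Schwarz, $\delta_\beta(j)$ is the maximum of $(a_j^\top\bar\Delta_\beta)^2$ over nonzero $b\in\mathcal B$. Redefine

$$\Psi(\beta)=\frac{\det H_\beta}{(\det K_\beta)^{\kappa}},\qquad \rho_i=\delta_\gamma(i),\qquad f_i=\frac{\nu_i^{\kappa+1}}{(\nu_i+\rho_i)^\kappa}.$$

Now $\sum_i\rho_i=r$. With $z=F^\top H_\gamma^{-1}a_i$ we have $K_{\gamma-i}=K_\gamma+zz^\top/\nu_i$. Hence

$$\det K_{\gamma-i}=(1+\rho_i/\nu_i)\det K_\gamma,\qquad \delta_{\gamma-i}(i)=\frac{\rho_i}{\nu_i(\nu_i+\rho_i)},$$

and again $\Psi(\gamma-i)=f_i\Psi(\gamma)$. The arguments for (3.6) and (3.7) give

$$\max_i f_i\ge\frac kN\Big(\frac k{k+r}\Big)^\kappa,\qquad f_s\,\delta_\beta(s)\le\frac r{k+r}\Big(\frac k{k+r}\Big)^\kappa.$$

A maximizer of $\Psi$ with $N-1$ elements therefore has $\delta_\beta(s)\le rN/(k(k+r))$ for $s\notin\beta$. This is less than 1 because $k^2>rm$.

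If $m=r\ell^2$, take the product of $r$ copies of (4.1), each of dimension $\ell^2$ with $\ell^2+\ell$ constraints. Let their objectives span $\mathcal B$. A working set that omits a constraint from one copy is blocked for that copy's objective. So all $m+\sqrt{rm}$ constraints are needed. Q.E.D.

## 4. The Exchange Algorithm

Fix $k>\sqrt m$ and suppose $n\ge N$. The working set has $N-1$ elements and is carried from one major iteration to the next.

There are three subroutines. The first is the greedy start of Betke and Henk [2].

*choose-starting-set:*

> For $i=1,\dots,m$, pick $d_i\ne0$ orthogonal to $a_{j_1},\dots,a_{j_{i-1}}$, and let $j_i$ maximize $|a_j^\top d_i|$.
>
> Let $\beta$ consist of $j_1,\dots,j_m$ and any $k-1$ other indices.

The second is a ratio test that looks both ways along the step.

*find-entering-constraint-(s):*

> Let $s$ maximize $|a_j^\top\bar\Delta_\beta|$ over $j\notin\beta$. If the maximum is less than 1, set $s:=0$.

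The third applies Lemma 1.2.

*find-leaving-constraint-(i):*

> Let $i$ maximize the score $f_i$ of (3.2) over $\gamma=\beta+s$.

The main program is:

> **Input:** an interior point $y^1$;
>
> *choose-starting-set*;
>
> **for** $t=1,2,\dots$ **do**
>
> > form the $a_j$ at $y^t$; *find-entering-constraint-(s)*;
> >
> > **while** $s>0$ **do**
> >
> > > *find-leaving-constraint-(i)*; $\ \beta:=\beta+s-i$; *find-entering-constraint-(s)*;
> >
> > $y^{t+1}:=y^t+\bar\Delta_\beta$.

**Work per exchange.** Maintain a basis $B\subset\beta$, the inverse $A_B^{-1}$, and the tableau $A_B^{-1}A_\beta$. None of these depends on $y$. For $\gamma=\beta$ or $\beta+s$, the tableau supplies a basis of the null space of $A_\gamma$ with at most $k$ vectors. Scale their entries by the $u_j$ and orthogonalize, in $O(Nk^2)$ operations. This gives, in factored form, the orthogonal projector $\Pi$ onto $\{z:\sum_{j\in\gamma}z_ja_j=0\}$.

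Then $\nu_i=\Pi_{ii}$. If $x$ is the basic solution of $A_\gamma x=b$, applying $I-\Pi$ to $(u_jx_j)_{j\in\gamma}$ gives $(a_j^\top H_\gamma^{-1}b)_{j\in\gamma}$. From this vector and $A_B^{-1}$ we obtain $g_\gamma$, the $\rho_i$ and $\bar\Delta_\gamma$. If the leaving index is in $B$, one pivot restores a basis.

Thus for $k=O(\sqrt m)$, an exchange or a change of slacks costs one ratio test and $O(m^2)$ further operations. The same computation with $2m$ constraints takes order $m^3$.

**Convergence.** Section 5 of [4] proves convergence to the optimum for regular programs. That proof uses only that each step has the form (1.1) and ends at an interior point, so it covers these iterates as well. We claim no bound on the number of major iterations.

## 5. Proof of the Bound on Exchanges

**Theorem 4.** Let $k>\sqrt m$, $n\ge N$ and $t\ge1$. If $t>1$, assume that $b$ is not a multiple of a column of $A$. Then $y^1,\dots,y^t$ are interior and the first $t$ major iterations terminate. If $\Lambda\ge1$ satisfies $u^t\ge u^1/\Lambda$, the number of exchanges in these iterations is at most

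$$m\log_2N+\frac{m\ln N+k\ln(3N^2)+2(t-1)(\sqrt N+k)+2N\ln\Lambda}{\ln\theta}. \tag{5.1}$$

Two choices of $k$ give the bounds in the abstract.

- For $k=\lfloor\sqrt m\rfloor+1$ we have $\theta\ge1+1/N$. Taking $t=\Lambda=1$, an unblocked set of size $m+\lfloor\sqrt m\rfloor$ is found in $O(m^2\log m)$ exchanges.
- For $k=\lceil\sqrt{2m}\rceil+1$ we have $\theta\ge2$. The first major iteration needs $O(m\log m)$ exchanges, and the first $t$ need $O(\sqrt m\,t+m\log(m\Lambda))$.

The amortized count is in the spirit of Karmarkar's partial updating [9].

**Lemma 4.1.** After at most $m\log_2N$ exchanges, the first major iteration reaches a set $\beta^*$ such that, at $y^1$,

$$\Psi(\beta')\le N^m(3N^2)^k\,\Psi(\beta^*)$$

for every working set $\beta'$ with $N-1$ elements.

**Proof of Lemma 4.1.** Scale $d_i$ so that $|a_{j_i}^\top d_i|=1$, and put $W=[d_1,\dots,d_m]$. Every $W^\top a_j$ has entries in $[-1,1]$. The vectors $W^\top a_{j_i}$ form a triangular matrix with diagonal entries $\pm1$. So the starting set $\beta^0$ has $\det(W^\top H_{\beta^0}W)\ge1$, and Hadamard's inequality gives

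$$\det H_{\beta'}\le N^m\det H_{\beta^0}. \tag{5.2}$$

Let $\delta=\max_{j\notin\beta}(a_j^\top\bar\Delta_\beta)^2$. Adding $s$ multiplies $\det H$ by $1+a_s^\top H_\beta^{-1}a_s$, which exceeds $\delta$ by Cauchy–Schwarz. Deleting $i$ multiplies it by $\nu_i\ge f_i>2/(3N)$, by (3.6) and $k\ge2$. Hence $\det H$ at least doubles whenever $\delta\ge3N$.

By (5.2), a first set $\beta^*$ with $\delta<3N$ is reached within $m\log_2N$ exchanges, and $\det H_{\beta^*}\ge\det H_{\beta^0}$. Its step $\bar\Delta$ has $(a_j^\top\bar\Delta)^2<3N$ for all $j$. Therefore

$$g_{\beta^*}=(b^\top\bar\Delta)^2\le g_{\beta'}\,\bar\Delta^\top H_{\beta'}\bar\Delta\le3N^2g_{\beta'}.$$

Together with (5.2), this proves the lemma. Q.E.D.

**Lemma 4.2.** Suppose $b$ is not a multiple of a column. The step that ends a major iteration leads to an interior point, and lowers $\ln\Psi(\beta)$ by at most $2(\sqrt N+k)$.

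**Proof of Lemma 4.2.** Put $\xi_j=a_j^\top\bar\Delta_\beta$. By (1.2) and the stopping test, $|\xi_j|<1$ for all $j$. So the new point is interior, and $a_j$ becomes $a_j/(1-\xi_j)$.

By the Cauchy–Binet formula, $\det H_\beta$ is multiplied by at least

$$\prod_{j\in\beta}(1+|\xi_j|)^{-2}\ge\exp\Big(-2\sum_{j\in\beta}|\xi_j|\Big)\ge e^{-2\sqrt N}.$$

The new matrix also dominates $H_\beta/4$, so $g_\beta$ grows by a factor of at most $4<e^2$. Q.E.D.

**Proof of Theorem 4.** By Lemma 1.2, each exchange multiplies $\Psi$ by at least $\theta>1$. Hence each major iteration terminates.

Write $\Psi^l$ for the potential at $y^l$. Let $\beta^t$ be the final set of iteration $t$, and let $X$ count the exchanges made after $\beta^*$ is reached. By Lemma 4.2,

$$\ln\Psi^t(\beta^t)\ge\ln\Psi^1(\beta^*)+X\ln\theta-2(t-1)(\sqrt N+k).$$

The matrix $H_{\beta^t}$ at $y^t$ is dominated by $\Lambda^2$ times its value at $y^1$. Thus $\Psi^t(\beta^t)\le\Lambda^{2m+2k}\Psi^1(\beta^t)$. Lemma 4.1 with $\beta'=\beta^t$ now gives (5.1). Q.E.D.

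## 6. Number of Minor Cycles without Deletion

For $m=3$, Theorem 1 says that four constraints suffice. The original rule can do far worse.

We follow the main program of [4] exactly. It first tests the starting basis for optimality. Its first ratio test is unbounded in length, and runs along the row of the basis inverse that belongs to the smallest primal basic variable. All later tests use $\bar\Delta_\beta$.

**Theorem 5.** For $m=3$ and every $n\ge4$, there is a regular program and an interior point at which one major iteration of [4], started from the three smallest slacks, ends with all $n$ constraints in the working set.

**Proof of Theorem 5.** Take $y=0$ and $b=(0,0,1)^\top$, and let $L$ be large. Define weighted points in the plane:

$$P_i=(4i,\ 16i^2)\ \text{ with weight } L^{2i+1},\qquad Q_i=(4i-1,\ (4i-1)^2-6)\ \text{ with weight } L^{2i}.$$

A point $(p,q)$ of weight $\omega$ gives the vector $a=\omega(p,1,-q)^\top$. One further point $O=(2,9)$ has weight 1 and the opposite sign: $a_O=(-2,-1,9)^\top$.

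The constraints are $O,P_0,P_1$, followed by the first $n-3$ terms of

$$Q_1,\ P_2,\ Q_2,\ P_3,\ \dots \tag{6.1}$$

Set $c_j=u_j$ and $A_{.j}=u_ja_j$, where $u_j=L^{-4}$ for $P_0$ and $P_1$, $u_O=1$, and $u_j=2$ otherwise. The starting set is then $\{O,P_0,P_1\}$. We show that constraints enter in the order (6.1).

*The steps are least squares lines.* For a working set $\beta$, let $\ell(p)=\alpha p+\alpha'$ minimize $\sum_{j\in\beta}\omega_j^2(\ell(p_j)-q_j)^2$, and let $R>0$ be the minimum. By homogeneity $\bar\Delta_\beta=R^{-1/2}(\alpha,\alpha',1)^\top$. So for $j\ne O$,

$$a_j^\top\bar\Delta_\beta=R^{-1/2}\,\omega_j\,(\ell(p_j)-q_j). \tag{6.2}$$

The line through $P_{i-1},P_i$ and the line through $Q_i,P_i$ are

$$\ell_i(p)=p^2-(p-4i+4)(p-4i),\qquad \ell_i'(p)=p^2-(p-4i)(p-4i-5).$$

Their heights $\ell(p)-q$ above the points are:

| | at $P_{i+e}$ | at $Q_{i+e}$ |
|---|---|---|
| $\ell_i$ | $-16e(e+1)$ | $6-(4e+3)(4e-1)$ |
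| $\ell_i'$ | $-4e(4e-5)$ | $6-(4e-1)(4e-6)$ |

*The first addition.* Since

$$b=a_O+\frac{a_{P_0}}{2L}+\frac{a_{P_1}}{2L^3},$$

the primal basic solution is $(1,\,L^3/2,\,L/2)$. It is feasible, and its smallest entry belongs to $O$. The corresponding row of the basis inverse is $(4,0,1)$, which represents $\ell_1$. Among the omitted points, $\ell_1$ has positive height only at $Q_1$. The dual basic solution tends to $(4,0,1)$ as $L\to\infty$, so it violates the constraint $Q_1$. The optimality test therefore fails, and the first ratio test adds $Q_1$.

*After $Q_i$ has entered.* The heaviest points of $\beta$ are $P_i$ and $Q_i$. All others have weight at most $L^{2i-1}$. Comparison with $\ell_i'$ gives $R^{1/2}=O(L^{2i-1})$ as $L\to\infty$, with $n$ fixed. The heights of $\ell$ at $P_i$ and $Q_i$ are therefore $O(1/L)$, and $\ell\to\ell_i'$.

The limiting heights at omitted points are negative, except for 4 at $P_{i+1}$ and 12 at $Q_{i+1}$. The weight of $P_{i+1}$ is $L$ times that of $Q_{i+1}$. By (6.2), $P_{i+1}$ blocks, and blocks first.

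*After $P_i$ has entered, $i\ge2$.* The heaviest points are $P_i$ and $P_{i-1}$. All others have weight at most $L^{2i-2}$. As before, $R^{1/2}=O(L^{2i-2})$ and $\ell\to\ell_i$. The limiting heights at omitted points are negative, except for 9 at $Q_i$, whose weight is $L^{2i}$. By (6.2), $Q_i$ is the only blocking constraint.

There are finitely many stages, so one value of $L$ serves for all, and every constraint enters. Each decision above rests on a strict inequality, and the starting primal basic solution is positive. A small generic perturbation of $(A,b,c)$ therefore makes the program regular without changing the sequence. Q.E.D.

Thus the working set of the original algorithm is bounded neither by $2m$ nor by any other function of $m$.
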